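\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,mathrsfs,enumerate,parskip}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\widehat{\mathbb E}_n}
\newcommand{\W}{\mathbb W}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\ZCh}{\mathcal Z_{\mathrm{Ch}}}
\newcommand{\bi}{{\bm i}}
\newcommand{\Uc}{\bm U^{\circ}}
\newcommand{\CI}{\mathrm{CI}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Size Control for Maximum Score beyond Two-Way Clustering}
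\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{chiang2026} show that, under two-way clustering, the modified
multiplier bootstrap for maximum score controls size however small the
cluster-level variance is. We determine how far this extends to \(K\) ways.
We consider balanced arrays, cube-root criteria that are smooth given the
cluster shocks, and drifting laws whose normalised score components converge.
The limit of the estimator is a Gaussian polynomial of degree at most
\(k=\lfloor2K/3\rfloor\) plus an independent Chernoff-type vector. For
\(K\ge3\) and scalar parameters estimated at the rate of the whole vector, the
worst limiting error probability of the symmetric \(1-\alpha\) interval exceeds
\(\alpha\) for every \(\alpha\le1/2\). As \(\alpha\to0\) it equals
\(\{\log(1/\alpha)\}^{-k/(2k-2)+o(1)}\). The lower bound uses arrays with
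independent Gaussian covariates in which each cell follows a probit model. The
upper bound uses a dimension-free small-ball inequality for gradients. Three
ways are critical. Among these arrays, for \(\alpha\le1/2\), size is controlled
at \(K=3\) if the signal-to-noise ratio is large and not if it is small, whereas
for \(K\ge4\) control fails at every ratio.
\end{abstract}

\maketitle

\section{Introduction}

Maximum score \citep{manski1975} fits a binary response model by maximising the
number of correctly predicted outcomes, and relies on a zero conditional median
of the error in place of a parametric law. With \(N\) independent observations
its error is of order \(N^{-1/3}\) and has a Chernoff-type limit
\citep{kim1990}, which the modified bootstrap of \citet{cattaneo2020}
reproduces. \citet{chiang2026} carry this theory over to arrays clustered along
\(K\) ways. When the cluster-level variance is fixed and non-degenerate, they
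obtain a normal limit and a consistent bootstrap for every \(K\). For \(K=2\)
they prove more: with multiplier weights, the symmetric bootstrap interval stays
valid as that variance drifts to zero at any speed.

This paper shows that the last property ends at \(K=3\), and measures how badly
it fails. We work with \(n\) clusters in each way, with criteria that are smooth
after conditioning on all cluster shocks, and with sequences of laws along which
the normalised components of the score converge. The cube-root term is then of
order \(n^{-K/3}\), and an interaction among \(s\) ways is of order at most
\(n^{-s/2}\). The interactions that can matter are therefore those of order at
most
\[
  k:=\lfloor2K/3\rfloor .
\]
Theorem~\ref{thm:limit} gives the joint limit of the estimator and the
bootstrap. The estimator converges to a Gaussian polynomial \(F\) of degree at
most \(k\) plus a Chernoff-type vector. The bootstrap replaces \(F\) by a normal
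vector whose variance is a weighted squared gradient of \(F\), evaluated at the
realised point. If \(K=2\), then \(F\) is linear and its gradient is constant.
If \(K\ge3\), then \(F\) can have a saddle at which the gradient vanishes while
the estimation error does not.

Our main result quantifies the damage. Let \(e_K(\alpha)\) be the worst limiting
probability, over this class, that the nominal \(1-\alpha\) interval misses a
scalar parameter estimated at the rate of the whole vector. Whereas
\(e_2(\alpha)=\alpha\), for every \(K\ge3\) we have \(e_K(\alpha)>\alpha\) for
all \(\alpha\le1/2\), and
\begin{equation}\label{eq:main}
  e_K(\alpha)=\{\log(1/\alpha)\}^{-k/(2k-2)+o(1)}\qquad(\alpha\to0)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). With three or four ways the true
error is thus roughly \(1/\log(1/\alpha)\). It can exceed \(8.2\%\) at a nominal
\(5\%\), and \(3.4\%\) at a nominal \(1\%\). As \(K\) grows, the worst coverage
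tends to zero exponentially fast. All these lower bounds hold for maximum score
with two independent Gaussian covariates and a probit law in each cell, even if
the bootstrap is given the true Hessian.

At \(K=3\) the pairwise interactions and the cube-root term are both of order
\(1/n\), and constants decide. The bootstrap overstates the cube-root term, and
for a scalar \(\theta\) this margin absorbs the interactions when they are weak
enough (Theorem~\ref{thm:three}). For the probit arrays just described, size is
controlled at high signal-to-noise ratios and lost at low ones. For \(K\ge4\) no
ratio is high enough (Corollary~\ref{cor:sharp}). For every \(K\ge3\), widening
the interval by a constant factor whenever it is very short restores validity
over our class (Corollary~\ref{cor:repair}), and we find the power of \(\alpha\)
that this factor needs.

The upper bound in \eqref{eq:main} comes from Lemma~\ref{lem:ball}. If a
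centred polynomial of degree \(k\ge2\) and unit variance is affine in each of a
fixed number of Gaussian vectors, then its gradient is shorter than
\(\varepsilon\) with probability at most \(\varepsilon^{k/(k-1)}\), up to
constants and logarithms, whatever the dimensions of the vectors. The general
inequality of \citet{carbery2001} gives the exponent \(1/(k-1)\). We gain from
the fact that the derivative in one vector does not depend on that vector, which
brings in the inequality of \citet{loomis1949}.

The closest work is \citet{chiang2026}, from whom we take the bootstrap, the
separation of cell noise from cluster shocks, and the comparison argument based
on \citet{anderson1955}. Their Appendix~C anticipates the scale \(n^{-K/3}\) and
the variance factor \(K\), without a limit theorem for degenerate laws when
\(K\ge3\). Products of normal variables arise in the limits of two-way means,
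for which \citet{menzel2021} shows that the law cannot be estimated uniformly
consistently. See \citet{davezies2025} for analytic inference in that setting,
\citet{hounyo2026b} for the cost of uniformly exact intervals, and
\citet{hounyo2026a} for quantile regression. Our quadratic example embeds the
delta-method interval for a product of two means \citep{sobel1982}, whose poor
calibration is well documented \citep{mackinnon2004}. \citet{drton2016} study
the ratio of a Gaussian polynomial to its gradient in the homogeneous case,
where every critical value is zero. Our expansion over connected patterns of
shocks follows the method of \citet{janson1991}, and we analyse the bootstrap
through finitely many draws, as in \citet{bucher2019}. To our knowledge, the
degree \(\lfloor2K/3\rfloor\), the exponent in \eqref{eq:main} and the
transition at \(K=3\) are new.

\subsection*{Notation}
We write \([n]=\{1,\dots,n\}\). For vectors, matrices and tensors, \(\|\cdot\|\)
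is the square root of the sum of the squared entries, and \(\|\cdot\|_p\) is the
\(L_p\) norm of a random element. The standard normal distribution function and
density are \(\Phi\) and \(\varphi\), and
\(z_\alpha:=\Phi^{-1}(1-\alpha/2)\). The symbol \(\leadsto\) denotes weak
convergence. Constants \(C\) may change from line to line. Probability spaces
are complete, so suprema of jointly Borel processes are measurable.

\section{Non-Smooth M-Estimation with Any Number of Ways}\label{sec:general}

\subsection{Sampling and the orthogonal decomposition}
Fix \(K\ge2\). Cells are indexed by \(\bi\in[n]^K\), and \(\En\) is the average
over cells. For each non-empty \(B\subseteq[K]\) and each
\(\bi_B=(i_j)_{j\in B}\), let \(U_{B,\bi_B}\) be uniform on \([0,1]\), all these
variables being independent. The \emph{cluster shocks} of a cell are
\(\Uc_\bi=(U_{B,\bi_B})_{B\ne[K]}\). We observe
\[
  W_\bi=\tau_n(\Uc_\bi,U_{[K],\bi}),
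\]
where \(\tau_n\) is Borel and may vary with \(n\). This is the usual
representation of a separately exchangeable, dissociated array. We drop \(\bi\)
for a generic cell.

Let \(\chi_0=1\) and \(\chi_l(u)=\sqrt2\cos(\pi lu)\) for \(l\ge1\). A
\emph{pattern} is a non-zero vector \(\ell=(\ell_B)\) of non-negative integers,
indexed by the non-empty proper subsets of \([K]\). Its \emph{edges} are the
sets \(B\) with \(\ell_B\ne0\), and its \emph{support} \(S(\ell)\) is their
union. The functions \(\chi_\ell(\Uc)=\prod_B\chi_{\ell_B}(U_B)\) are an
orthonormal basis of the centred square-integrable functions of \(\Uc\). The
Hoeffding-type projection \(\pi_S\) is the projection onto the span of the
\(\chi_\ell\) with \(S(\ell)=S\). A pattern is \emph{connected} if its edges
cannot be split into two non-empty families with disjoint unions. Each pattern
is a unique sum of connected patterns with disjoint supports, which we call its
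\emph{components}.

\subsection{The estimator and the bootstrap}
Let \(\Theta\subset\R^d\) be compact and convex, with \(\theta_0\) in its
interior. Let \(\{m_\theta:\theta\in\Theta\}\) be a VC-subgraph class, jointly
Borel in \((\theta,w)\), with \(|m_\theta|\le1\). The estimator \(\hat\theta_n\)
maximises \(\hat M_n(\theta)=\En[m_\theta]\) over \(\Theta\) to within
\(o_P(n^{-2K/3})\).

Let \(\xi_{j,i}\), \(j\in[K]\), \(i\in[n]\), be i.i.d.\ draws from a fixed
bounded law with mean zero and variance one, independent of the shocks, and let
\(\bar\xi_j=n^{-1}\sum_i\xi_{j,i}\). The modified multiplier bootstrap draw
\(\tilde\theta_n^*\) maximises, to the same tolerance,
\begin{equation}\label{eq:boot}
  \tilde M_n^*(\theta)=\En[w\,m_\theta]
  -\tfrac12(\theta-\hat\theta_n)'\tilde A_n(\theta-\hat\theta_n),
  \qquad w_\bi=\sum_{j=1}^K(\xi_{j,i_j}-\bar\xi_j).
\end{equation}
Here \(\hat\theta_n\) and the symmetric matrix \(\tilde A_n\) are measurable
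functions of the data, and \(\tilde\theta_n^*\) is a measurable function of the
data and the weights. We always assume that \(\tilde A_n\) converges in
probability to the matrix \(A_0\) below.

\subsection{Non-standard asymptotics}
Write \(\bar m_{n,\theta}(\bm u)=\E[m_\theta(W)\mid\Uc=\bm u]\) and
\(M_n(\theta)=\E[m_\theta(W)]\).

\begin{assumption}[Criterion]\label{asm:crit}
There are \(L<\infty\), a positive definite \(A_0\) and a continuous
\(\Lambda:\R^d\to[0,\infty)\), positive off the origin, such that the following
hold for all \(n\), \(\bm u\), \(\theta\in\Theta\) and \(\delta>0\).
\begin{enumerate}[(i)]
\item \(\bar m_{n,\theta}(\bm u)\) has three derivatives in \(\theta\), each of
norm at most \(L\).
\item \(M_n(\theta)\le M_n(\theta_0)-\|\theta-\theta_0\|^2/L\) and
\(\nabla^2M_n(\theta_0)=-A_0\).
\item \(\E[\sup_{\vartheta\in\Theta:\|\vartheta-\theta\|\le\delta}
|m_\vartheta-m_\theta|\mid\Uc=\bm u]\le L\delta\).
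\item \(\delta_n^{-1}\E[(m_{\theta_n+\delta_nv}-m_{\theta_n})^2]\to\Lambda(v)\)
for each \(v\), whenever \(0<\delta_n\to0\) and \(\theta_n\to\theta_0\).
\end{enumerate}
\end{assumption}

The score is \(\Delta_n(\Uc):=\nabla\bar m_{n,\theta_0}(\Uc)\). It is bounded by
\(L\) and has mean zero.

\begin{assumption}[Drifting scores]\label{asm:drift}
There are positive \(\sigma_n\to0\) such that
\(c_n:=n^{-K/3}/\sigma_n\to c\in[0,\infty)\) and, for each non-empty
\(S\subseteq[K]\), \(\sigma_n^{-1}n^{-|S|/2}\pi_S\Delta_n\) converges in \(L_2\)
to some \(h_S\).
\end{assumption}

Assumption~\ref{asm:crit} is a \(K\)-way counterpart of the conditions of
\citet[Section~2.4]{chiang2026}, with more smoothness and with bounds in place
of moments. For maximum score, parts (i) and (iii) ask that the covariates keep
a regular density given the cluster shocks. Assumption~\ref{asm:drift} lets each
component of the score vanish at its own speed. It holds for every fixed law,
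with \(\sigma_n=\|\En[\Delta_n]\|_2+n^{-K/3}\). With the same \(\sigma_n\), it
holds along subsequences whenever the non-zero components, scaled to unit norm,
stay in a compact subset of \(L_2\). Since
\(\|\sigma_n^{-1}n^{-|S|/2}\pi_S\Delta_n\|_2\le Lc_nn^{K/3-|S|/2}\),
\begin{equation}\label{eq:degree}
  h_S=0\qquad\text{whenever }|S|>k=\lfloor2K/3\rfloor .
\end{equation}

Attach an independent standard normal variable \(Z_\ell\) to each connected
pattern, and define
\begin{equation}\label{eq:FV}
  F:=A_0^{-1}\sum_\ell\E[h_{S(\ell)}\chi_\ell]
  \prod_{\ell'\text{ component of }\ell}Z_{\ell'},
  \qquad
  V:=\sum_{\ell\text{ connected}}|S(\ell)|\,
  \frac{\partial F}{\partial Z_\ell}\Bigl(\frac{\partial F}{\partial Z_\ell}\Bigr)'.
\end{equation}
The monomials in \(F\) are orthonormal, so the first series converges in
\(L_2\). Term-by-term differentiation gives \(\E[a'Va]\le k\,\E[(a'F)^2]\) for
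\(a\in\R^d\), so \(V\) is defined by continuity from finite sums. Group the
\(Z_\ell\) into fewer than \(2^K\) blocks according to their supports. Then
\(F\) is affine in each block and, by \eqref{eq:degree}, has degree at most
\(k\).

Let \(\W\) be the continuous centred Gaussian process with covariance
\(C_\W(u,v)=\frac12\{\Lambda(u)+\Lambda(v)-\Lambda(u-v)\}\), and let
\(\calZ=\argmax_u\{\W(u)-\frac12u'A_0u\}\). By Assumption~\ref{asm:crit},
\(\Lambda\) is even and homogeneous of degree one. Stationarity of the
increments and self-similarity then give, for \(g\in\R^d\) and \(\gamma\ge0\),
\begin{equation}\label{eq:shift}
  \argmax_u\{u'A_0g-\tfrac12u'A_0u+\gamma^{1/2}\W(u)\}
  \overset d=g+\gamma^{1/3}\calZ .
\end{equation}
The maximiser exists and is unique almost surely
\citep[Lemmas~2.5 and~2.6]{kim1990}. The law of \(\calZ\) is symmetric and
equivalent to Lebesgue measure \citep[Lemma~2, whose proof uses only these
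properties of \(\W\)]{chiang2026}. If \(d=1\), then
\(\calZ\overset d=\{4\Lambda(1)/A_0^2\}^{1/3}\ZCh\), where \(\ZCh\) has
Chernoff's distribution, which has moments of all orders \citep{groeneboom1989}.

Fix a unit vector \(a\). Let \(\hat q_n(\alpha)\) be the smallest
\((1-\alpha)\)-quantile of \(|a'(\tilde\theta_n^*-\hat\theta_n)|\) given the
data. We call a sequence of laws \emph{admissible} for \(a\) if
Assumptions~\ref{asm:crit} and~\ref{asm:drift} hold and either \(c>0\) or
\(a'F\ne0\). The last requirement says that \(a'\hat\theta_n\) converges no
faster than \(\sigma_n\), as in \citet[Theorem~5]{chiang2026}.

\begin{theorem}[Joint limit of the estimator and the bootstrap]\label{thm:limit}
Let \(K\ge2\), and let Assumptions~\ref{asm:crit} and~\ref{asm:drift} hold.
\begin{enumerate}[(a)]
\item For bootstrap draws \(\tilde\theta_n^1,\dots,\tilde\theta_n^J\) computed
from independent sets of weights, jointly,
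\[
  \sigma_n^{-1}(\hat\theta_n-\theta_0)\leadsto F+c\calZ,\qquad
  \sigma_n^{-1}(\tilde\theta_n^b-\hat\theta_n)\leadsto
  V^{1/2}G_b+K^{1/3}c\calZ_b\quad(b\in[J]).
\]
Here the \(G_b\) are standard normal vectors, the \(\calZ_b\) are copies of
\(\calZ\), and \((F,V)\), \(\calZ\), the \(G_b\) and the \(\calZ_b\) are
independent.
\item If the sequence is admissible for \(a\), then for \(\alpha\in(0,1)\),
\[
  \sigma_n^{-1}\bigl(a'(\hat\theta_n-\theta_0),\ \hat q_n(\alpha)\bigr)
  \leadsto\bigl(a'F+c\,a'\calZ,\ q_\alpha\bigr),
\]
where \(q_\alpha>0\) is the \((1-\alpha)\)-quantile of
\(|a'V^{1/2}G_1+K^{1/3}c\,a'\calZ_1|\) given \(V\).
\end{enumerate}
\end{theorem}

The weight \(|S(\ell)|\) in \eqref{eq:FV} and the factor \(K\) both count a term
once for each way that it involves, as the jackknife does \citep{efron1981}.
This overcounting widens the interval. The danger lies in the randomness of
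\(V\), which is absent when \(K=2\).

\subsection{Size for a scalar parameter}
For \(t\ge1\), consider
\[
  \CI_n(\alpha,t):=\bigl[a'\hat\theta_n-t\hat q_n(\alpha),\
  a'\hat\theta_n+t\hat q_n(\alpha)\bigr].
\]
The interval of \citet{chiang2026} is \(\CI_n(\alpha,1)\). Its error is governed
by the chance that the gradient of \(F\) is small.

\begin{lemma}[Small gradients]\label{lem:ball}
Let \(k\ge2\) be any integer. Let \(f\) be a polynomial of degree at most \(k\)
in independent standard normal vectors \(Z_1,\dots,Z_m\), affine in each of
them, with \(\E f=0\) and \(\E f^2=1\). There is a constant \(C\), depending on
\(m\) and \(k\) but not on the dimensions of the vectors, such that
\begin{align}
  \Pr(\|\nabla f\|<\varepsilon)
  &\le C\varepsilon^{k/(k-1)}\log^C(1/\varepsilon),
  &&0<\varepsilon\le1/3,\label{eq:ball}\\
  \Pr(|f|>x\|\nabla f\|)
  &\le C(1+x)^{-k/(k-1)}\log^C(3+x),&&x>0.\label{eq:ratio}
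\end{align}
\end{lemma}

\begin{theorem}[Upper bound on the error]\label{thm:upper}
Let \(K\ge3\). There is a constant \(C_K\), depending only on \(K\), such that
along every sequence admissible for \(a\), for all \(\alpha\in(0,1)\) and
\(t\ge1\),
\begin{equation}\label{eq:upper}
  \limsup_n\Pr\{a'\theta_0\notin\CI_n(\alpha,t)\}
  \le2\alpha+C_K(1+tz_\alpha)^{-k/(k-1)}\log^{C_K}(3+tz_\alpha).
\end{equation}
\end{theorem}

With three ways, the nominal level is kept if the pairwise interactions are
small relative to the cube-root term. The size of the first-order components is
unrestricted.

\begin{theorem}[Three ways with weak interactions]\label{thm:three}
Let \(K=3\) and \(d=1\). For each \(\alpha\in(0,1)\) there is
\(\kappa_\alpha>0\), depending only on \(\alpha\), such that
\(\liminf_n\Pr\{\theta_0\in\CI_n(\alpha,1)\}\ge1-\alpha\) along every sequence
that is admissible for \(a=1\) and satisfies
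\begin{equation}\label{eq:weak}
  \limsup_n\sum_{|S|=2}\|\pi_S\Delta_n\|_2^2
  \le\kappa_\alpha\{A_0\Lambda(1)\}^{2/3}.
\end{equation}
\end{theorem}

Continuity alone does not prove this. When the linear term dominates, the
inflated cube-root term raises coverage only at second order in its size, while
the interactions move each end of the interval at first order. The proof shows
that the first-order movements of the two ends cancel.

\begin{corollary}[A valid interval for every \(K\)]\label{cor:repair}
Let \(K\ge3\) and \(\alpha\in(0,1)\). Choose \(t\ge1\) so that the right-hand
side of \eqref{eq:upper}, evaluated at \(\alpha/4\), is at most \(\alpha\).
Report \(\CI_n(\alpha,1)\) if \(\hat q_n(\alpha)>n^{-1}\log n\), and
\(\CI_n(\alpha/4,t)\) otherwise. Along every sequence admissible for \(a\), the
reported interval has asymptotic coverage at least \(1-\alpha\) and length
\(O_P(\sigma_n)\). Its coverage tends to \(1-\alpha\) if
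\(n\sigma_n/\log n\to\infty\). One can take \(t=\alpha^{-(k-1)/k+o(1)}\) as
\(\alpha\to0\).
\end{corollary}

The results of this section are proven in Appendix~\ref{app:general}.

\section{Lower Bounds for the Maximum Score Estimator}\label{sec:ms}

Let \(W=(Y,X')'\), with \(X\in\R^2\) and \(Y=\sgn(X_1-\epsilon)\), and let
\[
  m_\theta(y,x)=\mathbf 1\{y\,x'\beta(\theta)\ge0\},\qquad
  \beta(\theta)=(\cos\theta,\sin\theta)',\qquad\Theta=[-\pi,\pi].
\]
Thus \(d=1\), \(a=1\) and \(\theta_0=0\). A \emph{probit array with ratio
\(\varsigma>0\)} is an admissible sequence in which \(X\) is standard normal and
independent of \(\Uc\), and \(\epsilon\) given \(X\) is
\(N(0,\varsigma^{-2})\). The law of \(\epsilon\) given \((X,\Uc)\) may depend on
both and on \(n\). The law of a single cell is thus one fixed probit model, in
which the median restriction holds, and only the dependence between the errors
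varies. For these arrays \(A_0=\varsigma/\pi\) and \(\Lambda(v)=|v|/\pi\).

Let \(f(x)=\sum_Sb_S\prod_{j\in S}x_j\) be a polynomial on \(\R^K\) with no
constant term and of degree \(p\), where \(1\le p\le k\). Give each cluster the
random sign \(s_{j,i}=\sgn(U_{\{j\},i}-1/2)\), and put
\[
  \Psi_\bi:=\rho\,n^{-p/2}f(n^{1/2}s_{1,i_1},\dots,n^{1/2}s_{K,i_K}),
  \qquad\rho:=\Bigl(\sum_S|b_S|\Bigr)^{-1}.
\]
From the cell's own shock, draw a standard normal \(X_\bi\), and then draw
\(\epsilon_\bi\) according to
\begin{equation}\label{eq:design}
  \Pr(\epsilon\le e\mid X,\Uc)
  =\Phi(\varsigma e)+\Psi\sin(X_2)\,\Phi(\varsigma e)\Phi(-\varsigma e).
\end{equation}

\begin{proposition}[Realising a polynomial]\label{prp:embed}
For \(K\ge2\) and \(\varsigma>0\), the design \eqref{eq:design} is a probit
array with ratio \(\varsigma\), with \(\sigma_n\) proportional to \(n^{-p/2}\),
and with
\[
  F=f(Z),\qquad V=\|\nabla f(Z)\|^2
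\]
for a standard normal \(Z\in\R^K\). If \(p<2K/3\), then \(c=0\). If \(p=2K/3\),
then \(c\calZ\overset d=C_f\varsigma^{1/3}\ZCh\), where \(C_f\) depends only on
\(f\). If \(f\) is homogeneous, the law of the array does not depend on \(n\).
\end{proposition}

For a given array, write
\(\mathrm{err}(\alpha,t):=\liminf_n\Pr\{\theta_0\notin\CI_n(\alpha,t)\}\). The
following bounds hold for every choice of multipliers, maximisers and
\(\tilde A_n\) allowed in Section~\ref{sec:general}, including
\(\tilde A_n=A_0\).

\begin{theorem}[Lower bounds on the error]\label{thm:lower}
Let \(K\ge3\), \(\alpha\in(0,1/2]\) and \(t\ge1\). Each of the following holds
for some probit array:
\begin{enumerate}[(a)]
\item \(\mathrm{err}(\alpha,1)>\alpha\);
\item \(\mathrm{err}(\alpha,1)\ge
\Phi(-z_\alpha/\sqrt2)-\Phi(-3z_\alpha/\sqrt2)\);
\item \(\mathrm{err}(\alpha,t)\ge C_K^{-1}(1+tz_\alpha)^{-k/(k-1)}\), where
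\(C_K\) depends only on \(K\);
\item \(\mathrm{err}(\alpha,t)\ge1-C(1+tz_\alpha)^{1/2}\mathrm e^{-K/C}\), where
\(C\) is an absolute constant.
\end{enumerate}
In each part, every sufficiently small ratio \(\varsigma\) can be used. Every
\(\varsigma>0\) can be used in (a) and (b) if \(K\ge4\), and in (c) and (d) if
\(K\) is not a multiple of three. Moreover, for all large \(K\) and every
\(\varsigma>0\), there is a probit array whose law does not depend on \(n\) and
for which \(\mathrm{err}(0.05,1)>0.18\).
\end{theorem}

The bound in (b) exceeds \(0.082\) at \(\alpha=0.05\) and \(0.034\) at
\(\alpha=0.01\). It comes from \(f(x)=(b+x_1)(b+x_2)-b^2\), for which \(\Psi\)
is proportional to \(s_1s_2+bn^{-1/2}(s_1+s_2)\). This is an interaction between
two ways together with weak main effects. The gradient of \(f\) vanishes at
\((-b,-b)\), where \(f=-b^2\). Near that point the bootstrap reports a short
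interval around a value that is far from the truth on the scale \(\sigma_n\).

Let \(e_K(\alpha)\) be the supremum of
\(\limsup_n\Pr\{a'\theta_0\notin\CI_n(\alpha,1)\}\) over all criteria,
procedures and admissible sequences of Section~\ref{sec:general}. Say that
\emph{size is controlled at \((K,\varsigma,\alpha)\)} if this limit superior is
at most \(\alpha\) for every \(K\)-way probit array with ratio \(\varsigma\).

\begin{corollary}[The extent of size control]\label{cor:sharp}\hfill
\begin{enumerate}[(a)]
\item \(e_2(\alpha)=\alpha\), and \eqref{eq:main} holds for every \(K\ge3\).
\item Let \(\alpha\le1/2\). At \(K=2\), size is controlled for every
\(\varsigma\). At \(K=3\), it is controlled for all sufficiently large
\(\varsigma\) and fails for all sufficiently small \(\varsigma\). At \(K\ge4\),
it fails for every \(\varsigma\).
\item For \(K\ge3\), any factor \(t=t(\alpha)\ge1\) that makes the rule of
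Corollary~\ref{cor:repair} valid for all probit arrays satisfies
\(t\ge\alpha^{-(k-1)/k+o(1)}\) as \(\alpha\to0\).
\end{enumerate}
\end{corollary}

The statements for \(K=2\) are due to \citet{chiang2026} and are included for
comparison. The results of this section are proven in Appendix~\ref{app:ms}.

\begin{remark}[Scope]
Nothing here contradicts \citet{chiang2026}, whose size theorem is stated for
\(K=2\). Our results concern the additive multiplier weights that they
recommend, and we make no claim about pigeonhole weights. The examples for small
\(K\) use drifting laws. We have not optimised \(C_K\) or \(\kappa_\alpha\), and
we do not decide size control at intermediate ratios when \(K=3\).
\(\lozenge\)
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:ball}}
We use two published inequalities. The first is Gaussian hypercontractivity: a
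polynomial \(g\) of degree at most \(k\) satisfies
\(\|g\|_p\le(p-1)^{k/2}\|g\|_2\) for \(p\ge2\) \citep[Chapter~5]{janson1997}. By
Minkowski's inequality in \(L_{p/2}\), this also holds for vector-valued \(g\).
Markov's inequality with \(p=2\log(1/\varepsilon)\) gives, for
\(\varepsilon\le1/3\),
\begin{equation}\label{eq:hyper}
  \Pr(\|g\|>u_\varepsilon\|g\|_2)\le\varepsilon^2,\qquad
  u_\varepsilon:=\mathrm e\,\{2\log(1/\varepsilon)\}^{k/2}.
\end{equation}
The second is the Loomis--Whitney inequality for product measures
\citep{loomis1949,finner1992}. If \(E_1,\dots,E_s\) are events in a product of
\(s\ge2\) probability spaces and \(E_j\) does not depend on the \(j\)th
coordinate, then
\begin{equation}\label{eq:LW}
  \Pr(E_1\cap\dots\cap E_s)\le\prod_{j=1}^s\Pr(E_j)^{1/(s-1)}.
\end{equation}

\emph{Step 1: a negative moment.}
For a vector \(b\), a matrix \(D\ne0\), a standard normal vector \(G\) and
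\(\nu\in(0,1)\), we claim that
\begin{equation}\label{eq:neg}
  \E\|b+DG\|^{-\nu}\le\frac2{1-\nu}\|D\|^{-\nu}.
\end{equation}
After rotations, \(\|b+DG\|^2\ge\sum_ld_l^2(G_l+b_l)^2\) for some numbers
\(b_l\), where the \(d_l\) are the non-zero singular values of \(D\). Apply
Jensen's inequality to the convex function \(y^{-\nu/2}\), with weights
\(d_l^2/\|D\|^2\). This reduces \eqref{eq:neg} to the scalar bound
\(\E|G_l+b_l|^{-\nu}\le1+\varphi(0)\int_{-1}^1|y|^{-\nu}\,\mathrm dy
\le2/(1-\nu)\).

\emph{Step 2: a leading set of blocks.}
Write \(f=\sum_Sf_S\), where \(S\subseteq[m]\), \(1\le|S|\le k\), and \(f_S\) is
a multilinear form in \((Z_j)_{j\in S}\). These terms are orthogonal. Put
\(\lambda=2^{m+1}u_\varepsilon\), and choose \(S\) to maximise
\(\lambda^{|S|}\|f_S\|_2\). Then
\[
  \|f_S\|_2\ge2^{-m}\lambda^{-k},\qquad
  \|f_{S'}\|_2\le\|f_S\|_2/\lambda\quad\text{for }S'\supsetneq S.
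\]
Let \(H\) be the tensor obtained by differentiating \(f\) once in each block of
\(S\). It depends only on the blocks outside \(S\), and
\[
  \|\E H\|=\|f_S\|_2,\qquad
  \E\|H-\E H\|^2=\sum_{S'\supsetneq S}\|f_{S'}\|_2^2
  \le2^m\lambda^{-2}\|f_S\|_2^2 .
\]
By \eqref{eq:hyper}, with probability at least \(1-\varepsilon^2\),
\[
  \|H\|\ge\|f_S\|_2/2\ge h:=2^{-m-1}\lambda^{-k}.
\]

\emph{Step 3: conditional probabilities.}
Fix values of the blocks outside \(S\) at which \(\|H\|\ge h\), and let
\[
  p_\varepsilon:=\mathrm e\,\{2\log(1/\varepsilon)\}^{k-1}\varepsilon/h .
\]
We show that \(\|\nabla f\|<\varepsilon\) has conditional probability at most
\(p_\varepsilon^{k/(k-1)}\). We may assume \(p_\varepsilon<1\), so that
\(\varepsilon<h\). If \(s:=|S|=1\), then \(\|\nabla f\|\ge\|H\|>\varepsilon\)
and the probability is zero.

Let \(s\ge2\) and \(j\in S\). The gradient \(\nabla_jf\) in block \(j\) does not
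depend on \(Z_j\), and is affine in each of the other \(s-1\) blocks of \(S\).
Integrate these blocks out one at a time by \eqref{eq:neg}, treating tensors as
vectors. Each integration replaces the current tensor by its derivative in that
block, so
\[
  \E\|\nabla_jf\|^{-\nu}\le\{2/(1-\nu)\}^{s-1}\|H\|^{-\nu}.
\]
Take \(1-\nu=1/\log(1/\varepsilon)\). Then
\(\varepsilon^\nu=\mathrm e\,\varepsilon\) and \(h^{-\nu}\le1/h\), so Markov's
inequality gives \(\Pr(E_j)\le p_\varepsilon\) for
\(E_j=\{\|\nabla_jf\|<\varepsilon\}\). By \eqref{eq:LW}, the conditional
probability in question is at most
\(p_\varepsilon^{s/(s-1)}\le p_\varepsilon^{k/(k-1)}\).

\emph{Step 4: conclusion.}
Steps 2 and 3 give
\(\Pr(\|\nabla f\|<\varepsilon)\le\varepsilon^2+p_\varepsilon^{k/(k-1)}\), which
proves \eqref{eq:ball}. For large \(x\), \eqref{eq:hyper} gives
\[
  \Pr(|f|>x\|\nabla f\|)\le x^{-2}+\Pr(\|\nabla f\|<u_{1/x}/x),
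\]
and \eqref{eq:ratio} follows from \eqref{eq:ball}. Bounded \(x\) is covered by
enlarging \(C\). \qed

We record the consequence for \eqref{eq:FV}. Suppose that \(a'F\ne0\), and
replace \(k\) by \(2\) if \(k=1\). For a finite truncation of the series,
\(a'Va\ge\|\nabla(a'F)\|^2\), and the lemma applies after normalisation, with
\(m\le2^K\). The truncations of \((a'F,(a'Va)^{1/2})\) converge in \(L_2\), and
the events in the lemma are defined by strict inequalities. By the portmanteau
theorem, \(a'Va>0\) almost surely and
\begin{equation}\label{eq:ratioF}
  \Pr\{|a'F|>x(a'Va)^{1/2}\}\le C_K(1+x)^{-k/(k-1)}\log^{C_K}(3+x).
\end{equation}
The bound is trivial if \(a'F=0\).

\subsection{The limit of the scores}
Let \(w^0\equiv1\), and let \(w^1,\dots,w^J\) be independent copies of the
weights in \eqref{eq:boot}, built from multipliers \(\xi^b_{j,i}\). Put
\(F_n^b:=\sigma_n^{-1}A_0^{-1}\En[w^b\Delta_n]\).

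\begin{lemma}\label{lem:scores}
Under Assumptions~\ref{asm:crit} and~\ref{asm:drift},
\((F_n^0,F_n^1,\dots,F_n^J)\leadsto(F,V^{1/2}G_1,\dots,V^{1/2}G_J)\).
\end{lemma}

\begin{proof}
\emph{Step 1: connected patterns.}
For connected \(\ell\), \(j\in S(\ell)\) and \(b\in[J]\), let
\[
  Z_{n,\ell}=n^{|S(\ell)|/2}\En[\chi_\ell],\qquad
  Z_{n,\ell}^{b,j}=n^{|S(\ell)|/2}\En[\xi^b_{j,i_j}\chi_\ell].
\]
We show that these converge jointly to independent standard normal variables
\(Z_\ell\) and \(Z_\ell^{b,j}\). Take a product of \(R\) of them, repetitions
allowed, with supports \(S_1,\dots,S_R\), and let \(D=\sum_r|S_r|\). Its mean is
\(n^{-D/2}\) times a sum, over indices \(\bi^r\in[n]^{S_r}\), of uniformly
bounded expectations. Call \((j,i^r_j)\), \(j\in S_r\), the vertices of factor
\(r\).

An expectation is zero unless the shock on each edge of each factor also appears
on an edge of another factor. In a non-zero term, every vertex therefore belongs
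to at least two factors. The non-zero terms in which some vertex belongs to
three factors number \(O(n^{(D-1)/2})\) and are negligible. In the other
non-zero terms, each vertex of factor \(r\) is shared with exactly one other
factor. This partner is the same for all vertices of an edge, because the shock
on that edge is shared. By connectedness it is the same for all vertices of
\(r\).

The factors thus split into pairs with equal supports and indices. Different
pairs have no common vertex and are independent. By orthonormality, a pair has
expectation one if its members come from the same variable, and zero otherwise.
Each pairing of factors with equal supports arises from \(n^{D/2}\{1+o(1)\}\)
choices of indices. The mixed moments therefore converge to those given by
Wick's formula, and the method of moments applies.

\emph{Step 2: general patterns.}
Let \(\ell\) have components \(\ell_1,\dots,\ell_R\) and support \(S\). As the
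components have disjoint supports,
\(n^{|S|/2}\En[\chi_\ell]=\prod_rZ_{n,\ell_r}\). In \(\En[w^b\chi_\ell]\), the
multipliers of a way \(j\notin S\) average to exactly zero. For \(j\in S\), the
centring contributes \(-\bar\xi_j^b\En[\chi_\ell]=o_P(n^{-|S|/2})\). Hence
\[
  n^{|S|/2}\En[w^b\chi_\ell]
  =\sum_r\sum_{j\in S(\ell_r)}Z^{b,j}_{n,\ell_r}\prod_{r'\ne r}Z_{n,\ell_{r'}}
  +o_P(1).
\]

\emph{Step 3: truncation.}
If \(g\) is in the range of \(\pi_S\), its values at distinct \(\bi_S\) are
uncorrelated. Conditioning on the bounded weights gives
\(n^{|S|/2}\|\En[w^bg]\|_2\le C\|g\|_2\) for \(0\le b\le J\). By
Assumption~\ref{asm:drift}, we may therefore replace each
\(\sigma_n^{-1}n^{-|S|/2}\pi_S\Delta_n\) by a finite part of the expansion of
\(h_S\), with an \(L_2\) error whose limit superior is arbitrarily small. Steps
1 and 2 now give \(F_n^0\leadsto F\) and, jointly,
\[
  F_n^b\leadsto\sum_{\ell\text{ connected}}\ \sum_{j\in S(\ell)}
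  Z_\ell^{b,j}\,\frac{\partial F}{\partial Z_\ell}.
\]
Given the \(Z_\ell\), these limits are independent \(N(0,V)\) vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
Let \(N=n^K\), so that \(c_n^3=1/(N\sigma_n^3)\). Let \(\mathscr G_n\) be
generated by all cluster shocks and all multipliers. Given \(\mathscr G_n\), the
cells are independent and the weights are bounded constants. For
\(\theta_0+\sigma_nu\in\Theta\), put
\(g_u=m_{\theta_0+\sigma_nu}-m_{\theta_0}\) and
\[
  \W_n^b(u):=\sigma_n^{-2}\En\bigl[w^b\{g_u-\E[g_u\mid\Uc]\}\bigr],
  \qquad0\le b\le J.
\]
We use the following law of large numbers. A function of a cell's shocks and
multipliers that is bounded by \(C\) has an average with variance at most
\(KC^2/n\), because cells with no common index are independent. The centring
terms \(\bar\xi_j^b=o_P(1)\) do not affect the limits of such averages.

\emph{Step 1: the size of the cell noise.}
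The class \(\{g_u:\|u\|\le R\}\) is VC-subgraph. Its
\(\varepsilon\)-covering numbers in \(L_2(Q)\), relative to the norm of its
envelope, are thus at most \((C/\varepsilon)^C\) for every \(Q\)
\citep[Theorem~2.6.7]{vdvw2023}. By Assumption~\ref{asm:crit}(iii), the envelope
has conditional second moment at most \(2LR\sigma_n\). Symmetrisation and
Dudley's entropy bound, applied given \(\mathscr G_n\), yield
\[
  \E\sup_{\|u\|\le R}|\W_n^b(u)|
  \le C\sigma_n^{-2}(R\sigma_n/N)^{1/2}=CR^{1/2}c_n^{3/2}.
\]
Divide by \(R\) and sum over \(R=1,2,4,\dots\) to obtain
\begin{equation}\label{eq:noise}
  \E\sup_u\frac{|\W_n^b(u)|}{1+\|u\|}\le Cc_n^{3/2}.
\end{equation}

\emph{Step 2: expansion and rate.}
The matrices \(\En[\nabla^2\bar m_{n,\theta}]-\nabla^2M_n(\theta)\) and
\(\En[w^b\nabla^2\bar m_{n,\theta}]\), \(b\ge1\), tend to zero in probability at
each \(\theta\). They are uniformly Lipschitz in \(\theta\), so the convergence
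is uniform on \(\Theta\). Let \(u_n^0=(\hat\theta_n-\theta_0)/\sigma_n\) and
\(u_n^b=(\tilde\theta_n^b-\theta_0)/\sigma_n\). Subtract from each criterion its
value at \(\theta_0\), and divide by \(\sigma_n^2\). By Taylor's theorem, the
resulting functions of \(u\) are
\begin{align*}
  \mathbb M_n^0(u)&=\sigma_n^{-2}\{M_n(\theta_0+\sigma_nu)-M_n(\theta_0)\}
  +u'A_0F_n^0+\W_n^0(u)+o_P(1)\|u\|^2,\\
  \mathbb M_n^b(u)&=-\tfrac12u'A_0u+u'\tilde A_nu_n^0
  +u'A_0F_n^b+\W_n^b(u)+o_P(1)\|u\|^2,
\end{align*}
with \(o_P(1)\) uniform in \(u\). The tolerances are \(o_P(\sigma_n^2)\), so
\(\mathbb M_n^b(u_n^b)\ge-o_P(1)\) for \(0\le b\le J\).
Assumption~\ref{asm:crit}(ii), Lemma~\ref{lem:scores} and \eqref{eq:noise} give
\[
  \{1/L-o_P(1)\}\|u_n^0\|^2\le O_P(1)(1+\|u_n^0\|).
\]
Hence \(u_n^0=O_P(1)\), and then \(u_n^b=O_P(1)\) in the same way. By
Assumption~\ref{asm:crit}(i)--(ii), the first term of \(\mathbb M_n^0(u)\) tends
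to \(-\frac12u'A_0u\) uniformly on compact sets.

\emph{Step 3: the limit of the cell noise.}
Let \(\W^0,\dots,\W^J\) be independent copies of \(\W\), independent of the
variables in Lemma~\ref{lem:scores}. We claim that, jointly with the convergence
in that lemma and uniformly on compact sets,
\[
  \W_n^0\leadsto c^{3/2}\W^0,\qquad
  \W_n^b\leadsto(Kc^3)^{1/2}\W^b\quad(b\ge1).
\]
For \(c=0\) this follows from \eqref{eq:noise}, so let \(c>0\).

Given \(\mathscr G_n\), \(\W_n^b\) is the centred sum of the independent
processes \(T_\bi(u)=w_\bi^bg_u(W_\bi)/(N\sigma_n^2)\). On a ball of radius
\(R\) these have three properties. First, \(|T_\bi|\le C\sigma_n\to0\). Second,
by Assumption~\ref{asm:crit}(iii),
\[
  \sum_\bi\E[\{T_\bi(u)-T_\bi(v)\}^2\mid\mathscr G_n]\le C\|u-v\|.
\]
Third, the \(\varepsilon\)-covering numbers of the ball in the random metric
\([\sum_\bi\{T_\bi(u)-T_\bi(v)\}^2]^{1/2}\) are at most
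\(\max\{1,(CD_n/\varepsilon)^C\}\), where \(D_n^2=\sum_\bi\sup_uT_\bi(u)^2\) has
conditional mean at most \(CR\). These are the Lindeberg, variance and random
entropy conditions under which \citet[Theorem~2.11.1]{vdvw2023} give asymptotic
equicontinuity of a centred sum of independent processes. They hold along every
sequence of values of the conditioning variables, so the equicontinuity also
holds unconditionally.

The conditional covariance of \(\W_n^b(u)\) and \(\W_n^{b'}(v)\) is
\(c_n^3\En[w^bw^{b'}\gamma_n]\), where
\(\gamma_n=\sigma_n^{-1}\mathrm{Cov}(g_u,g_v\mid\Uc)\). By
Assumption~\ref{asm:crit}(iii), \(\gamma_n\) is uniformly bounded and the
conditional means of \(g_u\) and \(g_v\) are \(O(\sigma_n)\). By part (iv) and
polarisation, \(\E\gamma_n\to C_\W(u,v)\). The law of large numbers shows that
the conditional covariance tends in probability to \(c^3C_\W(u,v)\) times \(1\)
if \(b=b'=0\), times \(K\) if \(b=b'\ge1\), and times \(0\) otherwise. By the
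Lindeberg--Feller theorem, the conditional characteristic functions of the
finite-dimensional laws converge in probability to the claimed non-random
limits. The \(F_n^b\) are \(\mathscr G_n\)-measurable, which gives the joint
convergence and the independence.

\emph{Step 4: the maximisers.}
The scores, the processes and the \(u_n^b\) are jointly asymptotically tight.
Along any weakly convergent subsequence, pass to an almost sure representation
\citep[Section~1.10]{vdvw2023}. The criteria then converge locally uniformly to
continuous functions, so the limits \(u^0\) and \(u^b\) maximise, respectively,
\begin{gather*}
  u'A_0F-\tfrac12u'A_0u+c^{3/2}\W^0(u),\\
  u'A_0(u^0+V^{1/2}G_b)-\tfrac12u'A_0u+(Kc^3)^{1/2}\W^b(u).
\end{gather*}
Apply \eqref{eq:shift} to the first function given \((F,V,G_1,\dots,G_J)\), and
to the second given \(\W^0\) as well. The maximisers are unique, and
\((u^0,u^1-u^0,\dots,u^J-u^0)\) has the law stated in (a).

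\emph{Step 5: the quantile.}
Let \(H_n\) be the distribution function of
\(\sigma_n^{-1}|a'(\tilde\theta_n^*-\hat\theta_n)|\) given the data, and let
\(H\) be that of \(|a'V^{1/2}G_1+K^{1/3}c\,a'\calZ_1|\) given \(V\). By
admissibility, \(c>0\) or \(a'Va>0\) almost surely. In either case \(H\) is
continuous and strictly increasing on \([0,\infty)\), with \(H(0)=0\).

Fix \(x>0\). The proportion of the \(J\) draws with
\(|a'(u_n^b-u_n^0)|\le x\) differs from \(H_n(x)\) by at most \(J^{-1/2}\) in
\(L_2\). The corresponding proportion in the limit differs from \(H(x)\) by at
most the same amount. Apply (a), and then let \(J\to\infty\), to get
\((u_n^0,H_n(x))\leadsto(u^0,H(x))\). Now \(\hat q_n(\alpha)\le\sigma_nx\) if
and only if \(H_n(x)\ge1-\alpha\). Also \(H(x)=1-\alpha\) if and only if
\(q_\alpha=x\), which has probability zero for all but countably many \(x\).
This proves (b). \qed

By the portmanteau theorem, part (b) places every limit point of
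\(\Pr\{a'\theta_0\notin\CI_n(\alpha,t)\}\) in the interval
\begin{equation}\label{eq:port}
  \bigl[\Pr(|a'F+c\,a'\calZ|>tq_\alpha),\
  \Pr(|a'F+c\,a'\calZ|\ge tq_\alpha)\bigr].
\end{equation}
Its ends coincide if \(c>0\), because \(a'\calZ\) has a density.

\subsection{Proof of Theorem~\ref{thm:upper}}
Adding an independent symmetric variable to a number does not reduce its
absolute value with probability at least one half. Hence, by the definition of
\(q_\alpha\) and the independence of \(\calZ\) and \(V\),
\[
  \Pr(K^{1/3}c|a'\calZ|>q_\alpha\mid V)\le2\alpha .
\]
Shifting a centred normal variable cannot increase the probability of a
symmetric interval, so \(q_\alpha\ge z_\alpha(a'Va)^{1/2}\). Suppose that
\(|a'F+c\,a'\calZ|\ge tq_\alpha\) and \(K^{1/3}c|a'\calZ|\le q_\alpha\). Since
\(K^{-1/3}<3/4\), \(t\ge1\) and \(q_\alpha>0\),
\[
  |a'F|\ge(t-K^{-1/3})q_\alpha>\tfrac14tz_\alpha(a'Va)^{1/2}.
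\]
The theorem follows from \eqref{eq:port} and \eqref{eq:ratioF}. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
Write \(z=z_\alpha\). We use the expansion, valid for all real \(\delta_\pm\),
\begin{multline}\label{eq:taylor}
  \Phi(z+\delta_+)-\Phi(-z+\delta_-)
  =1-\alpha+\varphi(z)(\delta_+-\delta_-)\\
  -\tfrac12z\varphi(z)(\delta_+^2+\delta_-^2)+O(|\delta_+|^3+|\delta_-|^3).
\end{multline}

\emph{Step 1: reduction.}
Here \(k=2\). Write \(F=F_1+F_2\), where \(F_s\) collects the patterns with
\(|S(\ell)|=s\), and let \(\eta=\|F_2\|_2\). Write \(c\calZ=\gamma\zeta\), where
\(\zeta\) has Chernoff's distribution and
\(\gamma=c\{4\Lambda(1)/A_0^2\}^{1/3}\). Since \(c_n=1/(n\sigma_n)\), condition
\eqref{eq:weak} gives
\[
  \eta^2=A_0^{-2}\lim_nc_n^2\sum_{|S|=2}\|\pi_S\Delta_n\|_2^2
  \le\kappa_\alpha\gamma^2 .
\]
If \(\gamma=0\), then \(F\) is normal with variance \(V>0\), and the coverage
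tends to \(1-\alpha\). If \(\gamma>0\), it tends to
\[
  \mathcal C:=\Pr\{|F+\gamma\zeta|\le q(V,\gamma)\},
\]
where \(q(v,\gamma)\) is the \((1-\alpha)\)-quantile of
\(|v^{1/2}G+3^{1/3}\gamma\zeta|\) and \(G\) is an independent standard normal
variable. If no \(\kappa_\alpha\) worked, there would be a sequence of pairs
\((F,\gamma)\) with \(\gamma>0\), \(\eta/\gamma\to0\) and
\(\mathcal C<1-\alpha\). We rule this out. As \(\mathcal C\) is scale invariant,
we may assume that \(\|F_1\|_2^2+\gamma^2=1\) and that \(\gamma\to\gamma_0\).

\emph{Step 2: the case \(\gamma_0>0\).}
Let \(v=1-\gamma_0^2\). Then \(F\leadsto v^{1/2}G\) and \(V\to v\) in
probability. The function \(q\) is continuous at \((v,\gamma_0)\), so
\(\mathcal C\to\Pr\{|v^{1/2}G+\gamma_0\zeta|\le q(v,\gamma_0)\}\). This limit
exceeds \(1-\alpha\), as in \citet[Theorem~5(c)]{chiang2026}. Indeed, if
\(v>0\), then \(\Pr(|v^{1/2}G+y|\le q)\) is strictly decreasing in \(|y|\). If
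\(v=0\), the strict inequality holds because \(\zeta\) charges every interval.

\emph{Step 3: the case \(\gamma_0=0\).}
Rescale so that \(F_1\) is standard normal, and now denote it by \(G\). It is a
linear combination of the \(Z_\ell\) with \(|S(\ell)|=1\). These all have weight
one in \eqref{eq:FV}, so we may rotate them to make \(G\) a coordinate. Then
\[
  F=G+\eta P(G),\qquad V=1+2\eta P'(G)+\eta^2Q(G),
\]
where \(P(x)=p_0+p_1x+p_2x^2\), \(P'\) is its derivative, and \(Q\) is also of
degree at most two. Their coefficients are random but independent of \(G\), and
we take \(P=Q=0\) if \(\eta=0\). We have \(\E[P(G)^2]\le1\), and \(Q(G)\) is the
squared norm of a Gaussian vector with \(\E Q(G)\le2\). By hypercontractivity,
every moment of \(P(G)\) and \(Q(G)\) is bounded along the sequence. The same
holds for the coefficients, which are obtained by integrating these variables
against fixed polynomials in \(G\).

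Let \(R\) be \(1+|\zeta|\) plus the sum of the absolute values of the
coefficients. It is independent of \(G\), and
\(\Pr(R>\gamma^{-1/10})=O(\gamma^3)\). Implied constants below depend only on
\(\alpha\). By \eqref{eq:taylor} and scaling, uniformly in \(v\in[1/2,2]\),
\[
  q(v,\gamma)=zv^{1/2}+b\gamma^2v^{-1/2}+O(\gamma^3),\qquad
  b:=\tfrac12\,3^{2/3}z\,\E\zeta^2 .
\]
Put
\[
  s:=-\gamma\zeta+\eta(p_2z^2-p_0),\qquad x:=G-s .
\]
Suppose that \(R\le\gamma^{-1/10}\) and \(|x|\le z+1\). Since \(\eta\le\gamma\)
eventually, \(s=O(R\gamma)\), and
\begin{align*}
  F+\gamma\zeta&=x+\eta\{p_1x+p_2(x^2+z^2)\}+O(R^2\eta\gamma),\\
  q(V,\gamma)&=z+\eta z(p_1+2p_2x)+b\gamma^2+O(R^2\eta\gamma+\gamma^3).
\end{align*}
In \(q(V,\gamma)\mp(F+\gamma\zeta)\), the terms linear in \(\eta\) add up to
\(\eta\{p_1(z\mp x)\mp p_2(z\mp x)^2\}\), which vanishes at \(x=\pm z\). Thus
\[
  q(V,\gamma)\mp(F+\gamma\zeta)
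  =(z+b\gamma^2\mp x)\{1+O(R\eta)\}+O(R^2\eta\gamma+\gamma^3).
\]
For a suitable \(C\) and small \(\gamma\), both quantities are non-negative if
\(R\le\gamma^{-1/10}\) and
\[
  |G-s|\le z+\delta,\qquad\delta:=b\gamma^2-C(R^2\eta\gamma+\gamma^3).
\]
The pair \((s,\delta)\) is independent of \(G\), and
\(\E s^2=\gamma^2\E\zeta^2+O(\eta\gamma)\). Applying \eqref{eq:taylor} with
\(\delta_\pm=s\pm\delta\) and taking expectations gives
\[
  \mathcal C\ge1-\alpha+(3^{2/3}-1)z\varphi(z)\gamma^2\E\zeta^2
  -O(\eta\gamma+\gamma^3).
\]
As \(\eta/\gamma\to0\) and \(\gamma\to0\), the right-hand side eventually
exceeds \(1-\alpha\), a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:repair}}
The length is \(O_P(\sigma_n)\) by Theorem~\ref{thm:limit}(b). For the coverage,
it suffices to consider subsequences along which \(n\sigma_n\) is bounded or
tends to infinity. In the first case \(\hat q_n(\alpha)=O_P(1/n)\). The rule
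then reports \(\CI_n(\alpha/4,t)\) with probability tending to one, and
Theorem~\ref{thm:upper} applies.

In the second case \(c=0\), because \(K\ge3\), and \(h_S=0\) for \(|S|\ge2\),
because \(\Delta_n\) is bounded. So \(a'F\) is normal with constant variance
\(a'Va>0\), and the coverage of \(\CI_n(\alpha,1)\) tends to \(1-\alpha\). The
reported interval always contains this one. The two coincide with probability
tending to one if \(n\sigma_n/\log n\to\infty\). The last claim follows from
\eqref{eq:upper} and \(z_{\alpha/4}^2\sim2\log(1/\alpha)\). \qed

\section{Proofs for Section~\ref{sec:ms}}\label{app:ms}

\subsection{Proof of Proposition~\ref{prp:embed}}
\emph{The law of a cell.}
We have \(|\Psi|\le\rho\sum_S|b_S|n^{(|S|-p)/2}\le1\) and \(\E\Psi=0\). For
\(|r|\le1\), the map \(y\mapsto y+ry(1-y)\) increases from \(0\) to \(1\) on
\([0,1]\), so \eqref{eq:design} is a distribution function. Averaging over
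\(\Uc\), which is independent of \(X\), shows that \(\epsilon\) given \(X\) is
\(N(0,\varsigma^{-2})\).

\emph{Assumption~\ref{asm:crit}.}
The formula for Gaussian orthant probabilities gives
\[
  M_n(\theta)=\frac12+\frac1\pi
  \arcsin\frac{\varsigma\cos\theta}{(1+\varsigma^2)^{1/2}} .
\]
This function is smooth, has its only maximum on \(\Theta\) at zero, and has
second derivative \(-\varsigma/\pi\) there. So (ii) holds with
\(A_0=\varsigma/\pi\). Almost surely, \(m_\theta\ne m_\vartheta\) exactly when
\(X'\beta(\theta)\) and \(X'\beta(\vartheta)\) have opposite signs. Given
\(\Uc\), the direction of \(X\) is uniform. This gives (iii) with constant
\(2/\pi\), and (iv) with \(\Lambda(v)=|v|/\pi\).

Next, \(\E[Y\mid X=x,\Uc]=g(x)\), where
\[
  g(x)=2\Phi(\varsigma x_1)-1
  +2\Psi\sin(x_2)\Phi(\varsigma x_1)\Phi(-\varsigma x_1).
\]
If \(O_\theta\) is the rotation through the angle \(\theta\), then
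\[
  \bar m_{n,\theta}
  =\tfrac12+\tfrac12\E[g(X)\sgn\{X'\beta(\theta)\}\mid\Uc]
  =\tfrac12+\tfrac12\E[g(O_\theta X)\sgn X_1\mid\Uc].
\]
The derivatives of \(g\) of each order are bounded uniformly in
\(|\Psi|\le1\), so the last expression gives (i).

\emph{Assumption~\ref{asm:drift}.}
Near \(\theta=0\), the sign of \(X'\beta(\theta)\) is that of
\(X_1+X_2\tan\theta\). Differentiating the middle expression above gives
\[
  \Delta_n=\varphi(0)\int x_2\,g(0,x_2)\varphi(x_2)\,\mathrm dx_2
  =\kappa_0\Psi,\qquad\kappa_0:=(8\pi\mathrm e)^{-1/2}.
\]
Take \(\sigma_n=\kappa_0\rho\,n^{-p/2}/A_0\). Then
\(\sigma_n^{-1}n^{-|S|/2}\pi_S\Delta_n=A_0b_S\prod_{j\in S}s_j\) for every
\(n\), and \(c_n=A_0n^{p/2-K/3}/(\kappa_0\rho)\). So \(c=0\) if \(p<2K/3\). If
\(p=2K/3\), then
\(c\calZ\overset d=(\kappa_0\rho)^{-1}(4\varsigma/\pi^2)^{1/3}\ZCh\).

\emph{The limit.}
Expand \(\sgn(u-1/2)=\sum_{l\ge1}r_l\chi_l(u)\), where \(\sum_lr_l^2=1\). Let
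\(Z_{j,l}\) be the normal variable attached to the pattern with the single edge
\(\{j\}\) and value \(l\), and let \(Z_j=\sum_lr_lZ_{j,l}\). The \(Z_j\) are
independent standard normal variables, and \eqref{eq:FV} becomes \(F=f(Z)\) and
\(V=\|\nabla f(Z)\|^2\). Since \(F\ne0\), the sequence is admissible. For
homogeneous \(f\), \(\Psi=\rho f(s_1,\dots,s_K)\) does not involve \(n\). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Write \(z=z_\alpha\) and \(\Pi_f(x):=\Pr\{|f(Z)|>x\|\nabla f(Z)\|\}\). If
\(p<2K/3\), then \(q_\alpha=z\|\nabla f(Z)\|\), and \eqref{eq:port} gives
\(\mathrm{err}(\alpha,t)\ge\Pi_f(tz)\) for every \(\varsigma\). If \(p=2K/3\),
then \(c\calZ\to0\) and \(q_\alpha\to z\|\nabla f(Z)\|\) as \(\varsigma\to0\).
By Fatou's lemma, \(\mathrm{err}(\alpha,t)\) then exceeds any given number below
\(\Pi_f(tz)\) for all small \(\varsigma\). It remains to choose \(f\). We use
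\(p=2\) in (a), (b) and the last claim, and \(p=k\) in (c) and (d), which
accounts for the stated ranges of \(\varsigma\).

\emph{Part (a).}
Take \(f(x)=(b+x_1)(b+x_2)-b^2\), with \(b>0\), and let \(\mu=\sqrt2b\). Put
\(P=\mu+(Z_1+Z_2)/\sqrt2\), \(Q=(Z_1-Z_2)/\sqrt2\) and
\(R=(P^2+Q^2)^{1/2}\). Then \(P\sim N(\mu,1)\) and \(Q\sim N(0,1)\) are
independent, and
\[
  2f(Z)=R^2-2Q^2-\mu^2,\qquad\|\nabla f(Z)\|=R .
\]
Hence \(|f(Z)|\le zR\) if and only if \(|R-D|\le z\), where
\(D=(\mu^2+z^2+2Q^2)^{1/2}\). Let \(\mu\to\infty\). The event
\(\{P>0,\ |Q|\le\mu^{1/2}\}\) has probability \(1-O(\mu^{-3})\). On it, the
condition reads \(P_-\le P\le P_+\), where
\[
  P_\pm=\{(D\pm z)^2-Q^2\}^{1/2}
  =\mu\pm z+\frac{Q^2+z^2}{2\mu}\pm\frac{zQ^2}{2\mu^2}
  +O\Bigl(\frac{1+Q^4}{\mu^3}\Bigr).
\]
Apply \eqref{eq:taylor} given \(Q\), and use
\(\E[(Q^2+z^2)^2]=z^4+2z^2+3\). This yields
\[
  \Pi_f(z)=\alpha+\frac{z\varphi(z)}{4\mu^2}(z^4+2z^2-1)+O(\mu^{-3}).
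\]
For \(\alpha\le1/2\) we have \(z>2/3\), so \(z^4+2z^2>88/81>1\). Thus
\(\Pi_f(z)>\alpha\) for large \(b\).

\emph{Part (b).}
Take the same \(f\) with \(b=z\), so that \(\mu^2=2z^2\). Then
\[
  -2f(Z)-2zR=(R-z)^2+z^2-2P^2 .
\]
So \(f(Z)<-zR\) whenever \(|P|<z/\sqrt2\), an event of probability
\(\Phi(-z/\sqrt2)-\Phi(-3z/\sqrt2)\). The disjoint event \(f(Z)>zR\) also has
positive probability, so \(\Pi_f(z)\) is strictly larger than this number.

\emph{Part (c).}
Take \(f(x)=\prod_{j\le k}(1+x_j)-1\), and let
\(\delta=\{4k^{1/2}(1+tz)\}^{-1/(k-1)}<1\). If \(|1+Z_j|\le\delta\) for all
\(j\le k\), then
\[
  |f(Z)|\ge1-\delta^k\ge3/4,\qquad
  tz\|\nabla f(Z)\|\le tz\,k^{1/2}\delta^{k-1}\le1/4 .
\]
Hence \(\Pi_f(tz)\ge\{2\delta\varphi(2)\}^k\), which is of the required order.

\emph{Part (d).}
For all real \(y\), \(|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3\). We can therefore fix
an absolute constant \(b\ge1\) with \(\varrho:=\E|1+Z_1/b|^{1/2}<1\). Take
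\(f(x)=\prod_{j\le k}(1+x_j/b)-1\), and put \(T_j=|1+Z_j/b|\). If
\(|f(Z)|\le tz\|\nabla f(Z)\|\), then
\(1\le\prod_jT_j+tz\sum_j\prod_{l\ne j}T_l\). Subadditivity of the square root
and Markov's inequality give
\[
  1-\Pi_f(tz)\le\varrho^k+(tz)^{1/2}k\varrho^{k-1}.
\]
Since \(k\ge K/2\), this proves (d).

\emph{A fixed law.}
Take \(K\ge4\) and the homogeneous polynomial \(f(x)=\sum_{j<l}x_jx_l\). With
\(G=K^{-1/2}\sum_jZ_j\),
\[
  2f(Z)=KG^2-\|Z\|^2,\qquad\|\nabla f(Z)\|^2=K(K-2)G^2+\|Z\|^2 .
\]
As \(K\to\infty\), the ratio \(|f(Z)|/\|\nabla f(Z)\|\) converges in law to
\(|G^2-1|/(2|G|)\), with \(G\) standard normal. This limit exceeds \(z\)
whenever \(|G|<(1+z^2)^{1/2}-z\). At \(\alpha=0.05\) the right-hand side exceeds
\(0.24\), and \(2\Phi(0.24)-1>0.18\). \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
For \(K=2\), \(F\) is centred normal with constant covariance \(V\). The
function \(y\mapsto\Pr(|a'F+y|\le q_\alpha)\) is non-increasing in \(|y|\), so
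\[
  \Pr(|a'F+c\,a'\calZ|\le q_\alpha)
  \ge\Pr(|a'F+2^{1/3}c\,a'\calZ|\le q_\alpha)=1-\alpha .
\]
Equality holds when \(c=0\), as in Proposition~\ref{prp:embed} with
\(f(x)=x_1\). For \(K\ge3\), \eqref{eq:main} follows from
Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(c) with \(t=1\), because
\(z_\alpha^2\sim2\log(1/\alpha)\). This proves (a).

The failures in (b) are Theorem~\ref{thm:lower}(a). Let \(K=3\). In any probit
array \(X\) is independent of \(\Uc\), so
\(|\bar m_{n,\theta}-\bar m_{n,0}|\le|\theta|/\pi\) and \(|\Delta_n|\le1/\pi\).
The left-hand side of \eqref{eq:weak} is therefore at most \(\pi^{-2}\). Its
right-hand side is \(\kappa_\alpha(\varsigma/\pi^2)^{2/3}\), because \(A_0\) and
\(\Lambda\) depend only on the law of a cell. So Theorem~\ref{thm:three} applies
whenever \(\varsigma\ge\pi^{-1}\kappa_\alpha^{-3/2}\).

For (c), the array of Theorem~\ref{thm:lower}(c) has
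\(\sigma_n=O(n^{-k/2})=O(1/n)\). The rule thus reports \(\CI_n(\alpha/4,t)\)
with probability tending to one. Validity requires
\(C_K^{-1}(1+tz_{\alpha/4})^{-k/(k-1)}\le\alpha\), which gives the claim. \qed

\end{document}
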